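\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
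\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\allowdisplaybreaks

\title{AdaGrad-Diff without Bounded Iterates: Rates and Iterate Convergence in Stochastic Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
AdaGrad-Diff is a proximal gradient method whose block-wise stepsizes are driven by successive gradient differences. Bojovi\'c, Salzo and Pontil proved the rate $\mathcal O(n^{-(1+\nu)/2}+\sigma n^{-1/2})$ for $\nu$-H\"older-smooth composite convex problems, assuming that the iterates are bounded. They proved weak convergence of the iterates for exact Lipschitz gradients. We obtain the same rate, in expectation and with no logarithmic loss, without any assumption on the iterates. It suffices that the objective has bounded sublevel sets, or satisfies a weaker growth condition, and that the noise has moments of all orders, as in mini-batch sampling from a finite sum. We then settle the two questions on iterate convergence left open in that work. For Lipschitz-smooth problems under stochastic interpolation, the squared gradient differences are almost surely summable and the iterates converge weakly. This holds for any number of blocks under the conditions above, and for one or two blocks with no additional condition. With three blocks and no growth condition, the iterates may diverge and no polynomial rate can be guaranteed. Finally, for every $\nu<1$, the iterates may fail to converge even with exact gradients on a square in the plane.
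\end{abstract}

\section{Introduction}

Adaptive gradient methods are designed to be run with little knowledge of the problem. Their guarantees, however, often depend on a bound on the distance between the iterates and a solution. Unless the feasible set is bounded, such a bound is a hypothesis on the output of the algorithm, and it cannot be checked on the data.

We study this issue for the composite convex problem
\begin{equation}\label{eq:problem}
\min_{x\in X}F(x):=f(x)+\varphi(x),
\end{equation}
where $X$ is the direct sum of $d$ Hilbert spaces, called blocks, and $\nabla f$ is H\"older continuous with exponent $\nu\in\left]0,1\right]$. Given $\eta,\varepsilon>0$ and unbiased estimates $g^n=\hat g(x^n,\zeta_n)$ of $\nabla f(x^n)$, with $g^{-1}=0$, the AdaGrad-Diff method of \citet{bsp} is
\begin{equation}\label{eq:algo}
\begin{aligned}
v_i^n&=\Big(\sum_{k=0}^n\norm{g_i^k-g_i^{k-1}}^2\Big)^{1/2},\qquad
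w_i^n=\varepsilon+v_i^n,\qquad W_n=\bigoplus_{i=1}^d w_i^n\,\mathrm{Id}_i,\\
x^{n+1}&=\argmin_{x\in X}\Big\{\pair{g^n}{x}+\varphi(x)+\frac1{2\eta}\norm{x-x^n}_{W_n}^2\Big\}.
\end{aligned}
\end{equation}
Those authors work under the variance condition
\begin{equation}\label{eq:variance}
(\forall\,x\in X)\qquad
\EE\norm{\hat g(x,\zeta)-\nabla f(x)}^2\le \LL\,[D_f(x,x^\star)]^q+\sigma^2,
\qquad q:=\frac{2\nu}{1+\nu},
\end{equation}
where $x^\star$ is a minimizer of $F$ and $D_f$ is the Bregman distance of $f$. The case $\sigma=0$ is called interpolation. Their Theorem~3.10 gives, for the averaged iterate,
\begin{equation}\label{eq:rate}
\EE[F(\bar x^n)-F_\star]=\mathcal O\big(n^{-(1+\nu)/2}+\sigma n^{-1/2}\big),
\end{equation}
provided that $\EE[\sup_n\norm{x^n-x^\star}^4]<+\infty$. Their Theorem~3.12 removes this proviso, and proves weak convergence of the iterates, when $\nu=1$ and the gradients are exact. They ask whether the iterates also converge for $\nu<1$, and whether, under interpolation, the squared gradient differences are summable and the iterates converge without a boundedness assumption.

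\paragraph{From Distances to Function Values.}
The obstacle is the change of metric. Doubling a single weight may double $\norm{x^n-x^\star}^2_{W_n}$, so this quantity may grow like the \emph{product} of the $d$ weights. Under interpolation, the decrease of the objective compensates for a growth of the order of their \emph{square}. We show that this balance favors the algorithm exactly when $d\le2$. For more blocks, we control the function values first. We prove that they cannot rise quickly, whatever the ratios between the weights. A growth condition on $F$ then turns this information into the rate~\eqref{eq:rate}.

\subsection{Related Work}

AdaGrad is due to \citet{duchi} and \citet{mcmahan}. Gradient differences were accumulated for composite problems by \citet{joulani} and by \citet{rodomanov}, whose scalar rule is the precursor of~\eqref{eq:algo} and attains~\eqref{eq:rate} on bounded domains. \citet{wang} accumulate gradient mappings and obtain~\eqref{eq:rate} up to logarithms, assuming bounded iterates.

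Stochastic results without boundedness mostly concern the classical accumulator with $\varphi=0$ and $\nu=1$. For the scalar variant, \citet{liu} and \citet{attia} prove high-probability rates with logarithmic factors, and \citet{jin} study stability and almost sure convergence on coercive nonconvex objectives. \citet{ou} show that a logarithm is unavoidable over families of problems that depend on the horizon, and remove it when the iterates are bounded. The interpolation rates of \citet{vaswani} also assume bounded iterates.

Iterate convergence of deterministic AdaGrad was proved by \citet{traore} and extended to generalized smoothness by \citet{besancon}. The latter paper also gives a nonconvergent example, with a nonconvex objective. Convex counterexamples for several other algorithms appear in \citet{bolte}.

Our proofs use several known ideas. Taking a past iterate as comparator comes from the last-iterate analyses of \citet{shamir} and \citet{harvey}. Comparing an adaptive stepsize with a predictable one is standard since \citet{ward}. The final step towards weak convergence follows the quasi-Fej\'er arguments of \citet{cv} and \citet{cp}. Our first counterexample moves along an orthonormal sequence, as do those of \citet{baillon} and \citet{hundal}.

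\subsection{Contributions}

All results concern the unmodified iteration~\eqref{eq:algo}, with arbitrary $\eta,\varepsilon>0$.
\begin{itemize}[leftmargin=3ex]
\item We prove~\eqref{eq:rate} for every $d$ and $\nu$ with no hypothesis on the iterates (Theorem~\ref{thm:rate}). The assumptions concern only $F$ and the oracle. They hold, for instance, for mini-batch sampling from any finite sum of convex $\nu$-H\"older-smooth functions in finite dimension, whenever $\argmin F$ is nonempty and bounded.
\item We extend summability and weak convergence from exact gradients to stochastic interpolation (Theorem~\ref{thm:iterates}). For $d\le2$, nothing beyond~\eqref{eq:variance} is needed.
\item We show that the growth condition cannot be dropped for $d=3$ (Theorem~\ref{thm:three}), and that iterate convergence does not extend to any $\nu<1$ (Theorem~\ref{thm:plane}).
\end{itemize}

\subsection{Organization of the Paper}

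Section~\ref{sec:lower} contains the two counterexamples, which delimit what can be proved. The convergence theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}. The Appendix verifies the growth condition for two classes of problems.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$ and $x=(x_i)_{i\in[d]}\in X=\bigoplus_iX_i$. A \emph{block metric} is an operator $W=\bigoplus_iw_i\mathrm{Id}_i$ with all $w_i>0$. It defines $\pair xy_W=\pair{Wx}y$, the norm $\norm\cdot_W$, and the projection $P_S^W$ onto a closed convex set $S$. The indicator function of $S$ is $\iota_S$. We set $D_f(x,y)=f(x)-f(y)-\pair{\nabla f(y)}{x-y}$, $F_\star=\min F$ and
\[
\bar x^n=\frac1n\sum_{k=1}^nx^k,\qquad \delta^n=g^n-g^{n-1},\qquad v_i^{-1}=0,\qquad w_i^{-1}=\varepsilon .
\]
The letter $C$ denotes deterministic constants, independent of the iteration counter, which may change from line to line.

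\section{Lower Bounds for AdaGrad-Diff}\label{sec:lower}

\subsection{A Pathological Example with Three Blocks}

In the first example, the noise inflates the weight of the block that carries most of the iterate. The constraint then steers the iterate into the next block, where the operation is repeated.

\begin{theorem}[Divergence under Interpolation]\label{thm:three}
Let $\eta,\varepsilon,\alpha>0$. There exist a separable Hilbert space with $d=3$ blocks, a unit vector $h$, a closed convex set $D\ni0$, a point $x^0\in D$, and an unbiased oracle with $\zeta$ uniform on $\{-1,1\}$, with the following properties. For $f=\frac12\pair\cdot h^2$ and $\varphi=\iota_D$, condition~\eqref{eq:variance} holds with $x^\star=0$, $q=1$, $\LL=2$, $\sigma=0$. Moreover, for every realization,
\[
\norm{x^n}\to+\infty,\qquad \sum_n\norm{\delta^n}^2=+\infty,\qquad
F(\bar x^n)-F_\star\ge\tfrac12 n^{-\alpha}\quad\text{for all large }n .
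\]
\end{theorem}

\begin{proof}
We first construct a trajectory, and then a set $D$ that produces it.

\textbf{Step 1} (construction). Let $i(j)\in[3]$ be congruent to $j$ modulo $3$. The space has an orthonormal basis made of vectors $h\in X_1$, $c_j\in X_{i(j)}$ for $j\ge3$, and $o_{i,n}\in X_i$ for $i\in[3]$, $n\in\N$. Put $R=\max\{200,\varepsilon,10^{2/\alpha}\}$ and $x^0=\xi_3c_3+h$, where $\xi_3>0$ is so large that
\begin{equation}\label{eq:xi}
\min\{\varepsilon,1\}\,\xi_j^2\ge125\,\eta R^{j+5}
\end{equation}
holds for $j=3$. We define points $x^n$, with $y^n:=\pair{x^n}h$ positive and strictly decreasing, and vectors $\omega^n$ equal either to $0$ or to some $y^no_{i,n}$. The metrics $W_n$ generated by $g^n=y^nh\pm\omega^n$ do not depend on the signs, and
\begin{equation}\label{eq:N}
N_i^n\le(v_i^n)^2\le2N_i^n+2,\qquad\text{where } N_i^n:=\sum_{k\le n}\norm{\omega_i^k}^2 .
\end{equation}

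The trajectory is divided into rounds $j=3,4,\dots$, each made of two phases. Let $\xi_j$ be the coefficient of $c_j$ at the start of round $j$. Phase $k$, belonging to round $j$, starts at a vertex $u_k+y_kh$, where $u_k$ is a positive combination of $c_3,\dots,c_j$. Set $a_k=u_k/2-\theta_kc_{j+1}$, with $\theta_k=0$ in the first phase of the round and $\theta_k=R\xi_j/10$ in the second. Starting from $t=1$, the points of the phase are
\[
x^n=u_k-(1-t_n)a_k+t_ny_kh,\qquad t_{n+1}=(1-\rho_n)t_n,\qquad
\rho_n=\frac{\eta y_k^2}{\norm{a_k+y_kh}^2_{W_n}} .
\]
The first point with $t\le1/5$ is the next vertex. In the first phase of round $j$ we take $\omega^n=y^no_{i(j),n}$ as long as $N_{i(j)}^{n-1}<R^{2j}$. At all other times $\omega^n=0$.

\textbf{Step 2} (invariants). We show by induction on $j$ that~\eqref{eq:xi} holds, that $N_{i(j)}\in[R^{2j},R^{2j}+1]$ after the first phase of round $j$, and that in both phases
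\begin{equation}\label{eq:inv}
\rho_n\le\tfrac12,\qquad\norm{\theta_kc_{j+1}}^2_{W_n}\le\tfrac18\norm{u_k}^2_{W_n}.
\end{equation}
During round $j$ we have $w_{i(j)}\ge\min\{\varepsilon,1\}R^{j-5}$. This is trivial for $j\le5$, and follows from round $j-3$ and~\eqref{eq:N} otherwise. Thus $w_{i(j)}\xi_j^2\ge125\eta R^{2j}$. The coefficient of $c_j$ in $a_k$ is $\xi_j/2$ in the first phase and at least $\xi_j/4$ in the second. Hence $\rho_n\le4y_k^2/(125R^{2j})$ in the first phase, and $\rho_n\le1/2$ in both. The weights are bounded during the round, so both phases end.

The first phase has at least $25R^{2j}/y_k^2$ steps, each with $y^n>y_k/5$. Therefore $N_{i(j)}$ reaches $R^{2j}$, and it overshoots by at most $1$. In the second phase,~\eqref{eq:N} gives $w_{i(j)}\ge R^j$ and $w_{i(j+1)}\le3R^{j-2}$, so that
\[
\norm{\theta_kc_{j+1}}^2_{W_n}\le\tfrac3{100}R^j\xi_j^2\le\tfrac1{32}R^j\xi_j^2\le\tfrac18\norm{u_k}^2_{W_n}.
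\]
Finally $\xi_{j+1}\ge\frac45R\xi_j/10\ge\sqrt R\,\xi_j$, which gives~\eqref{eq:xi} for $j+1$.

As a consequence, $y_{k+1}/y_k\in[\frac1{10},\frac15]$. Also, $u_{k+1}$ is obtained by multiplying $u_k$ by a number in $[\frac12,\frac35]$ and possibly adding a positive multiple of a new basis vector.

\textbf{Step 3} (the set $D$). Let $D$ be the closed convex hull of $0$ and all the vertices. It contains every $x^n$. Fix a step $n$ of phase $k$, put $V=\norm{u_k}^2_{W_n}$, and define the affine function
\[
\ell(u)=y_k+y_k\,\pair{a_k}{u-u_k}_{W_n}/\norm{a_k}^2_{W_n}.
\]
Then $\ell(u)=y$ at every point $u+yh$ of the segment joining vertices $k$ and $k+1$. By~\eqref{eq:inv}, $V/4\le\norm{a_k}^2_{W_n}\le3V/8$, and so $\ell(0)\le-y_k/3$. For $l\ge k+2$ there is $\lambda\in[0,\frac35]$ with
\[
\ell(u_l)=\ell(\lambda u_{k+1})=\lambda y_{k+1}+(1-\lambda)\ell(0)\le\big(\tfrac3{25}-\tfrac2{15}\big)y_k<0 .
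\]
For $l\le k$ we have $0\le u_l\le2^{k-l}u_k$ coordinate-wise, so $\ell(u_l)\le(2^{k-l+1}-1)y_k\le5^{k-l}y_k\le y_l$. Hence $\ell(u)\le y$ for every $z=u+yh\in D$. Since $x^n-x^{n+1}=\rho_nt_n(a_k+y_kh)$ and $\omega^n$ is orthogonal to $D$, the definition of $\rho_n$ yields
\[
\pair{W_n(x^n-x^{n+1})-\eta g^n}{z-x^{n+1}}=\frac{\rho_nt_n\norm{a_k}^2_{W_n}}{y_k}\,(\ell(u)-y)\le0 .
\]
This is the optimality condition for~\eqref{eq:algo}. So the trajectory is generated by the oracle $\hat g(x^n,\zeta)=\nabla f(x^n)+\zeta\omega^n$, extended by $\hat g=\nabla f$ at all other points. Its variance is at most $2f=2D_f(\cdot,0)$.

\textbf{Step 4} (conclusion). In round $j$ we have $\norm{x^n}\ge\xi_j/4\to+\infty$, and the weights diverge by~\eqref{eq:N}. If $j\ge4$, then $n\ge R^{2(j-1)}$ because $\norm{\omega^k}\le1$, while $y^n\ge100^{-(j-2)}$. Thus $F(\bar x^n)-F_\star\ge\frac12(y^n)^2\ge\frac12n^{-\alpha}$.
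\end{proof}

\subsection{A Pathological Example in the H\"older-smooth Class}

For $\nu<1$, one coordinate can oscillate forever with a slowly decreasing amplitude. We use this oscillation to push a second coordinate back and forth.

\begin{theorem}[Nonconvergence for Every $\nu<1$]\label{thm:plane}
Let $\nu\in\left]0,1\right[$ and $\eta,\varepsilon>0$. There exist a convex function $f\colon\R^2\to\R$ with $\nu$-H\"older gradient and $x^0\in[-1,1]^2$ such that, with $\varphi=\iota_{[-1,1]^2}$ and exact gradients, the sequence~\eqref{eq:algo} does not converge. This holds both for $d=1$ and for $d=2$.
\end{theorem}

\begin{proof}
\textbf{Step 1} (the function). Let $a_k=64^{-k}$ and $\psi(t)=\int_0^t\min\{1,(\tau-2)_+\}\,d\tau$. For small $\lambda,\theta>0$, consider the convex function
\[
f(s,y)=\lambda\bigg[\frac{\abs y^{1+\nu}}{1+\nu}+\theta\sum_{k\ge0}\sum_\pm a_k^{1+\nu}\,\psi\Big((-1)^ks\pm\frac y{a_k}\Big)\bigg].
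\]
The gradient of a summand of index $k$ is bounded by $\sqrt2a_k^\nu$ and is $2a_k^{\nu-1}$-Lipschitz. Since $\sum_k\min\{a_k^\nu,a_k^{\nu-1}r\}\le Cr^\nu$ for all $r>0$, $\nabla f$ is $\nu$-H\"older. On the square, a summand has nonzero gradient only if $\pm y>a_k$. With $c=(1-64^{-\nu})^{-1}$ and $\theta\le1/c$, we therefore have on the square
\begin{gather}
\abs{\partial_sf}\le\lambda\abs y^\nu\le\sign(y)\,\partial_yf\le(1+c\theta)\lambda\abs y^\nu,\label{eq:dy}\\
(-1)^k\partial_sf=\lambda\theta\sum_{j\ge k}(-1)^{j-k}a_j^{1+\nu}\ge\tfrac12\lambda\theta a_k^{1+\nu}
\qquad\text{if }4a_k\le\abs y\le64a_k.\label{eq:ds}
\end{gather}

\textbf{Step 2} (the oscillation). Write $x^n=(s^n,y^n)$. Let $w^n$ be the weight acting on $y$, put $A_n=(\eta\lambda/(2w^n))^{1/(1-\nu)}$, and take $x^0=(0,A_{-1})$. By~\eqref{eq:dy}, $\norm{\delta^n}\le6\lambda$, so
\[
1\le A_{n-1}/A_n\le(1+6\lambda/\varepsilon)^{1/(1-\nu)} .
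\]
With $u=\abs{y^n}/A_n$, the gradient step sends $y^n$ to $-\sign(y^n)A_n\big(2(1+\theta_n)u^\nu-u\big)$ for some $\theta_n\in[0,c\theta]$. The map $u\mapsto2u^\nu-u$ fixes $1$, with derivative $2\nu-1\in\left]-1,1\right[$. Hence it maps some compact interval $U\subset[\frac12,\frac32]$, centered at $1$, into the interior of $U$.

Fix $\theta$ and $\lambda$ small enough. Then $A_{-1}\le\frac12$, $A_{n-1}\le2A_n$, and by induction $\abs{y^n}/A_{n-1}\in U$ for all $n$. In particular, the constraint on $y$ is never active and the signs of $y^n$ alternate. By~\eqref{eq:dy}, the $y$-component of $\delta^n$ has modulus at least $\lambda\abs{y^n}^\nu$, and at least that of the $s$-component. The second fact shows that the weight acting on $s$ is at most $w^n$. The first shows that $w^n\to+\infty$, since otherwise $\abs{y^n}$ would stay away from $0$ and the accumulator would diverge. Thus $A_n\to0$.

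\textbf{Step 3} (the drift). For large $k$, let $I_k=\{m,\dots,m'\}$ be the set of indices $n$ with $8a_k\le A_{n-1}\le32a_k$. Then $A_{m-1}>16a_k$ and $A_{m'}<8a_k$, so $w^{m'}\ge2^{1-\nu}w^{m-1}$. For $n\in I_k$ we have $\norm{\delta^n}\le Ca_k^\nu$ and $w^n\le Ca_k^{\nu-1}$. It follows that
\[
a_k^{2\nu-2}\le C(w^{m'}-w^{m-1})^2\le C\sum_{n\in I_k}\norm{\delta^n}^2\le C\,\abs{I_k}\,a_k^{2\nu},
\]
that is, $\abs{I_k}\ge a_k^{-2}/C$. By~\eqref{eq:ds}, each step in $I_k$ moves $s$ towards $(-1)^{k+1}$ by at least $a_k^2/C$, before projection. So during $I_k$ the coordinate $s$ either moves by at least $1/C$ or reaches $(-1)^{k+1}$. If $(s^n)$ converged, the second case would occur for all large $k$, which is absurd.
\end{proof}

\section{AdaGrad-Diff and its Convergence on Unbounded Domains}\label{sec:main}

We now state the positive results. The first two assumptions are standing. They are those of \citet{bsp}, except that we take $X$ separable and $x^0$ feasible.

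\begin{assumption}\label{ass:problem}
$X=\bigoplus_{i=1}^dX_i$ is a separable real Hilbert space. The function $f\colon X\to\R$ is convex and differentiable, and $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}^\nu$ for all $x,y$, with $\nu\in\left]0,1\right]$. The function $\varphi$ is proper, convex and lower semicontinuous, $S:=\argmin F\ne\varnothing$, and $x^0\in\dom\varphi$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
The oracle $\hat g$ is measurable, the $\zeta_n$ are independent copies of $\zeta$, $\EE[\hat g(x,\zeta)]=\nabla f(x)$ for all $x$, and~\eqref{eq:variance} holds for some $x^\star\in S$ and $\LL,\sigma\ge0$.
\end{assumption}

The next two assumptions replace boundedness of the iterates.

\begin{assumption}[Moments]\label{ass:moments}
For every $p\ge1$ there is $M_p<+\infty$ such that
\[
(\forall\,x\in X)\qquad\EE\norm{\hat g(x,\zeta)-\nabla f(x)}^{2p}\le M_p\big(\LL[D_f(x,x^\star)]^q+\sigma^2\big)^p .
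\]
\end{assumption}

This follows from~\eqref{eq:variance} when the oracle is exact, when the noise is Gaussian, and when $\zeta$ takes finitely many values.

\begin{assumption}[Growth]\label{ass:growth}
There is $\kappa>0$ such that $\norm{x-P_S^Wx}\le\kappa\,(1+F(x)-F_\star)$ for every $x\in\dom\varphi$ and every block metric $W$.
\end{assumption}

\begin{proposition}\label{prop:growth}
Assumption~\ref{ass:growth} holds in each of the following cases.
\begin{enumerate}[label={\rm(\roman*)}]
\item The set $\{F\le F_\star+1\}$ is bounded. In finite dimension, this is equivalent to $S$ being bounded.
\item $X$ is finite-dimensional, $S$ is a polyhedron, and $\dist(\cdot,S)$ is bounded on $\{F\le F_\star+1\}$.
\end{enumerate}
\end{proposition}

Case (i) covers nonnegative losses on $\R^m$ with an $\ell_1$ or $\ell_2$ penalty. Case (ii) covers underdetermined least squares. The proof is in the Appendix.

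\begin{theorem}[Rate without Bounded Iterates]\label{thm:rate}
Under Assumptions~\ref{ass:problem}--\ref{ass:growth}, there is $C<+\infty$ such that, for every $n\ge1$,
\[
\EE[F(\bar x^n)-F_\star]\le\frac1n\sum_{k=1}^n\EE[F(x^k)-F_\star]\le C\big(n^{-\frac{1+\nu}2}+\sigma n^{-\frac12}\big)
\]
and
\[
\sum_{k=1}^n\EE\norm{g^k-g^{k-1}}^2\le C\big(n^{1-\nu}+\sigma^2n\big).
\]
The constant depends only on $d$, $\nu$, $L$, $\LL$, $(M_p)$, $\kappa$, $\eta$, $\varepsilon$, $F(x^0)-F_\star$, $\norm{\nabla f(x^\star)}$, and an upper bound on $\sigma$.
\end{theorem}

\begin{theorem}[Iterates under Interpolation]\label{thm:iterates}
Let Assumptions~\ref{ass:problem} and~\ref{ass:oracle} hold with $\nu=1$ and $\sigma=0$. Suppose that either
\begin{enumerate}[label={\rm(\roman*)}]
\item $d\le2$, or
\item $d$ is arbitrary and Assumptions~\ref{ass:moments} and~\ref{ass:growth} hold.
\end{enumerate}
Then, almost surely,
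\[
\sum_n\norm{g^n-g^{n-1}}^2<+\infty,\qquad\sum_n\big(F(x^n)-F_\star\big)<+\infty,
\]
and $(x^n)$ converges weakly to a point of $S$. In particular, $F(x^n)\to F_\star$ and $F(\bar x^n)-F_\star=\mathcal O(n^{-1})$ almost surely.
\end{theorem}

\begin{remark}\
\begin{enumerate}[label={\rm(\roman*)}]
\item The example of Theorem~\ref{thm:three} satisfies Assumptions~\ref{ass:problem}--\ref{ass:moments}. So Assumption~\ref{ass:growth} cannot be dropped from either theorem, and the bound $d\le2$ is sharp. The example of Theorem~\ref{thm:plane} satisfies all four assumptions, so $\nu=1$ is necessary in Theorem~\ref{thm:iterates}.
\item When the iterates are known to be bounded, the bound of \citet{bsp} needs only second moments and has explicit constants. Our proof gives the same dependence on $n$, but with a large constant, especially as a function of $d$.
\end{enumerate}
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

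We start with a normalization. Replace $f$ by $D_f(\cdot,x^\star)$, $\varphi$ by $F-F_\star-D_f(\cdot,x^\star)$, and $g^n$ by $g^n-\nabla f(x^\star)$ for $n\ge-1$. This changes neither $x^n$ nor $\delta^n$. Since $-\nabla f(x^\star)\in\partial\varphi(x^\star)$, we may thus assume that
\[
f\ge0,\qquad\varphi\ge0,\qquad F_\star=0,\qquad\nabla f(x^\star)=0,\qquad D_f(\cdot,x^\star)=f\le F .
\]
H\"older cocoercivity \citep[Corollary~3.5.7]{zalinescu} states that
\begin{equation}\label{eq:coco}
(\forall\,x,y\in X)\qquad\norm{\nabla f(x)-\nabla f(y)}^2\le C\,[D_f(x,y)]^q .
\end{equation}
Hence $\norm{\nabla f}^2\le Cf^q$. So $\sqrt{1+f}$ is Lipschitz, and so is $\sqrt f$ when $\nu=1$.

Let $\FF_n=\sigma(\zeta_0,\dots,\zeta_{n-1})$ and $\EE_n=\EE[\,\cdot\mid\FF_n]$. Then $x^n$, $g^{n-1}$ and $W_{n-1}$ are $\FF_n$-measurable. We set
\begin{gather*}
F_n=F(x^n),\qquad e^n=g^n-\nabla f(x^n),\qquad b^n=\EE_n\delta^n=\nabla f(x^n)-g^{n-1},\\
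r_n=\norm{\delta^n}^2_{W_{n-1}^{-1}},\qquad\bar r_n=r_n+\EE_nr_n,\qquad
\Pi_n=\prod_{i=1}^dw_i^n,\qquad1+\chi_n=\frac{\Pi_n}{\Pi_{n-1}} .
\end{gather*}
Thus $\delta^n=b^n+e^n$, $W_n\preceq(1+\chi_n)W_{n-1}$, and
\begin{equation}\label{eq:pyth}
\EE_nr_n=\norm{b^n}^2_{W_{n-1}^{-1}}+\EE_n\norm{e^n}^2_{W_{n-1}^{-1}} .
\end{equation}

\begin{lemma}[The Basic Inequalities]\label{lem:basic}
For all $n\in\N$, $z\in\dom\varphi$ and $m<l$,
\begin{align}
2\eta\big(F_{n+1}-F(z)+D_f(x^n,x^{n+1})\big)
&\le\norm{x^n-z}^2_{W_n}-\norm{x^{n+1}-z}^2_{W_n}\notag\\
&\qquad+\eta^2\norm{b^{n+1}}^2_{W_n^{-1}}+2\eta\pair{e^n}{z-x^n},\label{eq:basic}
\end{align}
\begin{align}
F_l&\le F_m+\frac\eta4\sum_{k=m}^{l-1}\norm{\nabla f(x^l)-g^k}^2_{W_k^{-1}},\label{eq:bridge}\\
1+F_l&\le C(l-m)\Big(1+F_m+\sum_{k=m}^{l-1}\norm{g^k}^2_{W_k^{-1}}\Big).\label{eq:crude}
\end{align}
If $\nu=1$, the two summands $1$ in~\eqref{eq:crude} may be omitted.
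\end{lemma}

\begin{proof}
Put $s^n=x^{n+1}-x^n$. The optimality condition for~\eqref{eq:algo} is
\begin{equation}\label{eq:opt}
\varphi(x^{n+1})-\varphi(z)\le\pair{g^n+\eta^{-1}W_ns^n}{z-x^{n+1}} .
\end{equation}
By convexity, $f(x^{n+1})-f(z)+D_f(x^n,x^{n+1})\le\pair{\nabla f(x^{n+1})}{s^n}+\pair{\nabla f(x^n)}{x^n-z}$. Adding the two inequalities, we bound the left-hand side of~\eqref{eq:basic} by
\[
\norm{x^n-z}^2_{W_n}-\norm{x^{n+1}-z}^2_{W_n}-\norm{s^n}^2_{W_n}+2\eta\pair{b^{n+1}}{s^n}+2\eta\pair{e^n}{z-x^n},
\]
and Young's inequality gives~\eqref{eq:basic}. This is a pathwise variant of the basic inequality of \citet{bsp}.

Next, sum~\eqref{eq:opt} at the steps $k=m,\dots,l-1$, with $z=x^k$:
\begin{equation}\label{eq:phisum}
\varphi(x^l)-\varphi(x^m)\le-\sum_{k=m}^{l-1}\big(\pair{g^k}{s^k}+\eta^{-1}\norm{s^k}^2_{W_k}\big).
\end{equation}
Adding $f(x^l)-f(x^m)\le\sum_k\pair{\nabla f(x^l)}{s^k}$ and using Young's inequality gives~\eqref{eq:bridge}. Inequality~\eqref{eq:phisum} also gives
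\[
\varphi(x^l)+\frac\varepsilon{2\eta}\sum_k\norm{s^k}^2\le\varphi(x^m)+\frac\eta2\sum_k\norm{g^k}^2_{W_k^{-1}} .
\]
As $\sqrt{1+f}$ is Lipschitz, $1+f(x^l)\le2(1+f(x^m))+C(l-m)\sum_k\norm{s^k}^2$, and~\eqref{eq:crude} follows. For $\nu=1$, use $\sqrt f$ instead.
\end{proof}

By induction, these estimates show that $F_n$, $\norm{x^n}^2$ and $\norm{g^n}^2$ are integrable for each $n$. Under Assumption~\ref{ass:moments} they have moments of all orders. The next lemma is an instance of the self-normalized inequality of \citet{bercu}.

\begin{lemma}\label{lem:conc}
Let $m$ be a stopping time, $z$ an $\FF_m$-measurable point, and $\Theta,u>0$. With probability at least $1-e^{-u}$, for all integers $l\ge m$,
\begin{equation}\label{eq:conc}
\sum_{k=m}^l\pair{e^k}{z-x^k}\le\frac1\Theta\sum_{k=m}^l\bar r_k\norm{x^k-z}^2_{W_{k-1}}+u\,\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_k=\mathbf 1_{\{k\ge m\}}\pair{e^k}{z-x^k}/\Theta$. Since $\exp(t-t^2/2)\le1+t+t^2/2$ on $\R$ and $\EE_k\xi_k=0$, the process $\exp\sum_{k\le l}\big(\xi_k-\frac12\xi_k^2-\frac12\EE_k\xi_k^2\big)$ is a supermartingale. By $e^k=\delta^k-b^k$ and~\eqref{eq:pyth}, we have $\xi_k^2+\EE_k\xi_k^2\le2\Theta^{-2}\bar r_k\norm{x^k-z}^2_{W_{k-1}}$ for $k\ge m$. Ville's maximal inequality concludes the proof.
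\end{proof}

\subsection{Slow growth of the function values}

We say that block $i$ \emph{jumps} at time $k$ if $\norm{\delta_i^k}>w_i^{k-1}$. In that case
\begin{equation}\label{eq:jump}
\max\{\varepsilon^2,\,2(v_i^{k-1})^2\}\le(v_i^k)^2\le2\norm{\delta_i^k}^2 .
\end{equation}
The key estimate says that the largest function value is much smaller than the sum of the values. It does not use Assumption~\ref{ass:growth}.

\begin{proposition}\label{prop:slow}
Let Assumption~\ref{ass:moments} hold, and set
\[
Y_n=1+\max_{k\le n}\big(F_k+\norm{\delta^k}^2\big),\qquad T_n=1+\sum_{k=0}^n(F_k+\sigma^2).
\]
Then $\EE[Y_n^8]\le C+\EE[T_n]$ for every $n\in\N$.
\end{proposition}

\begin{proof}
For an integer $N$, put
\[
H=N^{1/10},\qquad K=H^{1/10},\qquad\Lambda=N^\beta,\qquad\Theta_t=\Lambda^3(t\sqrt H+H),
\]
where $\beta\in\left]0,1/100\right[$ depends only on $d$ and is chosen in Step~5. Note that $K^4\sqrt H=H/K$. All claims below are made for $N$ larger than a deterministic threshold $N_0$. We write $A\lesssim B$ if $A\le\Lambda^cB$ for a numerical constant $c$, independent of $\beta$. In particular, $C\lesssim1$ and $\log N\lesssim1$.

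\textbf{Step 1} (a good event). Let $J_k$ be the indicator that some block jumps at time $k$, and let $\pi_k=\EE_kJ_k$. Let $\Omega_N$ be the event on which the following hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\norm{e^k}^2\le\Lambda(1+F_k)$ for every $k$ such that $T_k\le N$.
\item $\sum_{k\le n}\pi_k\le2\sum_{k\le n}J_k+2\Lambda$ for every $n$.
\item Inequality~\eqref{eq:conc} holds with $z=x^m$, $\Theta=\Theta_t$ and $u=\Lambda$, for every $t\in[N]$, each of the first $N$ indices $m$ at which $F_m\ge1$, and all $l\ge m$.
\end{enumerate}
For $p\ge1/q$, the conditional probability that the inequality in (a) fails at time $k$ is at most
\[
M_p\Lambda^{-p}\Big(\frac{\LL F_k^q+\sigma^2}{1+F_k}\Big)^p\le C_p\Lambda^{-p}(F_k+\sigma^2).
\]
Since $T_k$ is $\FF_k$-measurable, (a) fails with probability at most $C_p\Lambda^{-p}N$. Next, $\EE_k\exp(-J_k)\le\exp(-\pi_k/2)$, so $\exp\sum_{k\le n}(\pi_k/2-J_k)$ is a supermartingale, and (b) fails with probability at most $\exp(-\Lambda)$. By Lemma~\ref{lem:conc}, (c) fails with probability at most $N^2\exp(-\Lambda)$. Taking $p$ large, we get $\PP(\Omega_N^c)\le N^{-3}$.

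We claim that, on $\Omega_N$, $T_n\le N$ implies $F_n\le H$. Suppose otherwise, and let $\bar n$ be the first index with $F_{\bar n}>H$, so that $T_{\bar n}\le N$.

\textbf{Step 2} (estimates before $\bar n$). Let $k<\bar n$. By (a),~\eqref{eq:coco} and~\eqref{eq:crude},
\begin{equation}\label{eq:onestep}
\norm{g^k}^2+F_{k+1}\le C\Lambda(1+F_k),
\end{equation}
and so $\norm{\delta^k}^2$, $\norm{b^k}^2$ and $\EE_k\norm{\delta^k}^2$ are at most $C\Lambda H$. By~\eqref{eq:jump}, there are at most $C\log N\le\Lambda$ jumps before $\bar n$. Hence (b) gives
\begin{equation}\label{eq:hazard}
\sum_{k<\bar n}(J_k+\pi_k)\le5\Lambda .
\end{equation}
In the absence of a jump, $r_k\le\sum_i\norm{\delta_i^k}$. Moreover, the event $\{\norm{e^k}^2>\Lambda(1+F_k)\}$ contributes at most $C_pH\Lambda^{1-p}$ to $\EE_k\norm{e^k}^2$, which is at most $1$ if $p$ is large. Therefore
\begin{equation}\label{eq:split}
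(1-J_k)r_k+\EE_k[(1-J_k)r_k]\le C\sqrt{\Lambda H},\qquad
\EE_k[J_k\norm{e^k}^2]\le\Lambda(1+F_k)\pi_k+1 .
\end{equation}
It follows that $\bar r_k\le C\sqrt{\Lambda H}+C\Lambda H(J_k+\pi_k)$. By~\eqref{eq:hazard},
\begin{equation}\label{eq:theta}
\sum_{k=m+1}^n\bar r_k\le\Theta_{n-m}\qquad(m<n<\bar n).
\end{equation}

Let $\underline n$ be the least index such that $F_k\ge1$ for all $k\in[\underline n,\bar n]$. By~\eqref{eq:onestep}, $F_{\underline n}\le C\Lambda$, so $\underline n<\bar n$. Since $T_{\bar n}\le N$, at most $N$ indices $k\le\bar n$ have $F_k\ge1$. Thus $\bar n-\underline n\le N$, and (c) applies to every $m\in[\underline n,\bar n]$. Also $w_i^{\bar n-1}\le w_i^{\underline n}+C\sqrt{N\Lambda H}\le Nw_i^{\underline n}$, so $\Pi_{\bar n-1}\le K^{100d}\,\Pi_{\underline n}$. We can therefore split $\{\underline n,\dots,\bar n-1\}$ into at most $100d+1$ intervals, on each of which $\Pi_k$ grows by a factor at most $K$. Each weight then also grows by a factor at most $K$.

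Fix one such interval $I$, with first element $a$, and fix $n\in I$. The next two steps show that
\begin{equation}\label{eq:claim}
F_n\lesssim F_a+H/K .
\end{equation}

\textbf{Step 3} (long windows). Suppose that $m\in I$, $m<n$, and $F_k\ge F_m$ for all $k\in[m,n]$. Put $\Theta=\Theta_{n-m}$ and
\[
P_l=\norm{x^l-x^m}^2_{W_{l-1}}+2\eta\sum_{k=m+1}^l(F_k-F_m)\qquad(m<l\le n).
\]
Sum~\eqref{eq:basic} with $z=x^m$, and use~\eqref{eq:pyth}, (c) and~\eqref{eq:theta}. This gives
\[
P_l\le\sum_{k=m+1}^{l-1}\Big(\chi_k+\frac{2\eta\bar r_k}\Theta\Big)P_k+(\eta^2+2\eta\Lambda)\Theta .
\]
By the discrete Gr\"onwall lemma and~\eqref{eq:theta}, $P_n\le K\exp(2\eta)(\eta^2+2\eta\Lambda)\Theta$. Hence
\begin{equation}\label{eq:long}
\sum_{k=m+1}^n(F_k-F_m)\lesssim K\big((n-m)\sqrt H+H\big).
\end{equation}

For an integer $t\ge1$, let $\mu(t)=\min\{F_k\mid k\in I,\ 0\le n-k<t\}$. If $\mu(2t)<\mu(t)$, an index $m$ attaining $\mu(2t)$ satisfies $t\le n-m<2t$, and~\eqref{eq:long} applies to it. The left-hand side is at least $t(\mu(t)-\mu(2t))$. So in all cases
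\[
\mu(t)-\mu(2t)\lesssim K(\sqrt H+H/t).
\]
Sum over $t=2^j\lceil K^2\rceil\le N$, and note that $\mu(t)\le F_a$ for $t>N$. We obtain an index
\begin{equation}\label{eq:m}
m\in I\quad\text{with}\quad0\le n-m\le K^2\quad\text{and}\quad F_m\lesssim F_a+H/K .
\end{equation}

\textbf{Step 4} (short windows). Between $m$ and $n$ the stochastic gradients are almost constant. Indeed, for $m\le k\le l\le n$, we have $\norm{g_i^l-g_i^k}\le\sqrt{l-k}\,w_i^l\le K^2w_i^k$, and so
\begin{equation}\label{eq:frozen}
\norm{g^l-g^k}^2_{W_k^{-1}}\le K^2\sum_i\norm{g_i^l-g_i^k}\lesssim K^2\sqrt H .
\end{equation}
The true gradient is close to them whenever a jump is unlikely. To see this, write
\[
(1-\pi_l)\,b^l=\EE_l[(1-J_l)\delta^l]+\EE_l[J_le^l].
\]
Let $m\le k<l\le n$ and $\pi_l\le1/2$. For the first term, use $W_k^{-1}\preceq KW_{l-1}^{-1}$ and Jensen's inequality. For the second, use $W_k^{-1}\preceq\varepsilon^{-1}\mathrm{Id}$ and $\norm{\EE_l[J_le^l]}^2\le\pi_l\,\EE_l[J_l\norm{e^l}^2]$. By~\eqref{eq:split} and $F_l\ge1$,
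\[
\norm{b^l}^2_{W_k^{-1}}\le CK\sqrt{\Lambda H}+C\Lambda\pi_l^2F_l .
\]
Since $\nabla f(x^l)-g^k=b^l+(g^{l-1}-g^k)$, inequalities~\eqref{eq:bridge} and~\eqref{eq:frozen} show that, for $m\le m'<l\le n$ with $\pi_l\le1/2$,
\begin{equation}\label{eq:short}
F_l\le F_{m'}+C\Lambda(l-m')\pi_l^2F_l+\Lambda^cH/K,
\end{equation}
where $c$ is a numerical constant.

Start from $m'=m$. As long as $t:=n-m'\ge\Lambda^4$, use~\eqref{eq:hazard} to pick an integer $l\in\left]n-t/2,n\right]$ with $\pi_l\le10\Lambda/t\le1/2$. Then $C\Lambda t\pi_l^2\le\Lambda^4/(2t)\le1/2$, and~\eqref{eq:short} gives
\[
F_l\le(1+\Lambda^4/t)\,(F_{m'}+\Lambda^cH/K).
\]
Replace $m'$ by $l$ and repeat. Each repetition at least halves $t$. So there are at most $1+\log_2N$ repetitions, and the product of the factors $1+\Lambda^4/t$ is at most $\exp(2)$. We end with $n-m'<\Lambda^4$ and $F_{m'}\lesssim F_m+H/K$.

Finally,~\eqref{eq:onestep} and~\eqref{eq:frozen} give $\norm{g^k}^2_{W_k^{-1}}\lesssim F_{m'}+H/K$ for $m'\le k\le n$. Hence $F_n\lesssim F_{m'}+H/K$ by~\eqref{eq:crude}. Together with~\eqref{eq:m}, this proves~\eqref{eq:claim}.

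\textbf{Step 5} (conclusion). Apply~\eqref{eq:claim} on each interval, and~\eqref{eq:onestep} to pass to the next interval and finally to $\bar n$. We get $F_{\bar n}\le\Lambda^{c'(100d+2)}H/K$ for a numerical constant $c'$. Choose $\beta$ with $c'(100d+2)\beta<1/100$. Then $F_{\bar n}<H$, a contradiction, and the claim of Step~1 is proved.

By that claim and (a), on $\Omega_N$ the inequality $T_n\le N$ implies $Y_n\le C\Lambda H\le N^{1/8}$. Let $N_*$ be the least integer larger than $N_0$ such that $\Omega_N$ holds for all $N\ge N_*$. Since $\PP(\Omega_N^c)\le N^{-3}$, we have $\EE N_*\le C$. Taking $N=\max\{N_*,\lceil T_n\rceil\}$ gives $Y_n^8\le N_*+T_n$.
\end{proof}

\subsection{Convergence rate in the H\"older-smooth setting}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Set $\Delta_i^k=v_i^k-v_i^{k-1}$ and
\[
A_n=\sum_{k=1}^n\EE\big[F_k+D_f(x^{k-1},x^k)\big],\qquad B_n=\sum_{k=0}^n\EE\norm{\delta^k}^2 .
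\]
Both quantities are finite. Let $z^k=P_S^{W_{k-1}}x^k$, which is $\FF_k$-measurable, and $U_k=\norm{x^k-z^k}^2_{W_{k-1}}$. Inequality~\eqref{eq:basic} with $z=z^k$ and Assumption~\ref{ass:growth} give
\begin{multline}\label{eq:regret}
2\eta\big(F_{k+1}+D_f(x^k,x^{k+1})\big)\le U_k-U_{k+1}+\kappa^2(1+F_k)^2\sum_i\Delta_i^k\\
+\eta^2\,\EE_{k+1}r_{k+1}+2\eta\pair{e^k}{z^k-x^k}.
\end{multline}

We first bound the terms due to the change of metric. For $k\le n$, we have $(1+F_k)^2\le1+2Y_nF_k$ and $v_i^k\Delta_i^k\le\norm{\delta_i^k}^2\le Y_n$. Put $c=2\kappa^2d/\eta$. If $v_i^k\ge cY_n^2$, then $2\kappa^2Y_nF_k\Delta_i^k\le\eta F_k/d$. For each $i$, the remaining increments $\Delta_i^k$ sum to at most $cY_n^2$. Therefore
\[
\sum_{k=0}^{n-1}\kappa^2(1+F_k)^2\sum_i\Delta_i^k\le\kappa^2\sum_iv_i^n+\eta\sum_{k=0}^{n-1}F_k+CY_n^4 .
\]
Next, if block $i$ does not jump at time $k$, then $w_i^k\le2w_i^{k-1}$, and so $\norm{\delta_i^k}^2/w_i^{k-1}\le4\Delta_i^k$. By~\eqref{eq:jump}, applied to the last jump, the sum of $\norm{\delta_i^k}^2$ over the jump times $k\le n$ of block $i$ is at most $2Y_n$. Hence
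\[
\sum_{k=0}^nr_k\le4\sum_iv_i^n+2dY_n/\varepsilon .
\]
Now sum~\eqref{eq:regret} over $k<n$ and take expectations. We have $\EE\sum_iv_i^n\le\sqrt{dB_n}$ and, by Proposition~\ref{prop:slow}, $\EE Y_n\le\EE Y_n^4\le(C+A_n+2\sigma^2n)^{1/2}$. After absorbing $\eta A_n$ into the left-hand side, we obtain
\begin{equation}\label{eq:A}
A_n\le C\big(1+\sigma\sqrt n+\sqrt{A_n}+\sqrt{B_n}\big).
\end{equation}

Conversely, $\delta^k=e^k-e^{k-1}+\nabla f(x^k)-\nabla f(x^{k-1})$ for $k\ge1$. As in \citet{bsp}, inequalities~\eqref{eq:variance} and~\eqref{eq:coco}, with the concavity of $t\mapsto t^q$, give
\[
B_n\le C\big(1+\sigma^2n+n^{1-q}A_n^q\big).
\]
Since $1-q=(1-\nu)(1-q/2)$, Young's inequality yields $B_n\le\tau A_n^2+C_\tau(n^{1-\nu}+\sigma^2n)$ for every $\tau>0$. Insert this into~\eqref{eq:A} with $\tau$ small. We get $A_n\le C(n^{(1-\nu)/2}+\sigma\sqrt n)$, and then $B_n\le C(n^{1-\nu}+\sigma^2n)$. The bound for $\bar x^n$ follows from the convexity of $F$.
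\end{proof}

\subsection{Convergence of the iterates under interpolation}

In this subsection $\nu=1$ and $\sigma=0$. Then~\eqref{eq:variance},~\eqref{eq:coco} and~\eqref{eq:crude} give
\begin{equation}\label{eq:homog}
\EE_n\norm{g^n}^2\le CF_n,\qquad F_{n+1}\le C\big(F_n+\norm{g^n}^2\big).
\end{equation}

\begin{fact}[\citealp{robbins}]\label{fact:rs}
Let $Z_n,\psi_n,\theta_n$ be nonnegative, integrable and $\FF_n$-measurable. Suppose that $\EE_nZ_{n+1}\le(1+\psi_n)Z_n+\psi_n-\theta_n$ and $\sum_n\psi_n<+\infty$ almost surely. Then, almost surely, $(Z_n)$ has a finite limit and $\sum_n\theta_n<+\infty$. In particular, if $\xi_n\ge0$ is integrable and $\FF_{n+1}$-measurable, and $\sum_n\EE_n\xi_n<+\infty$ almost surely, then $\sum_n\xi_n<+\infty$ almost surely.
\end{fact}

The next two propositions use neither Assumption~\ref{ass:moments} nor Assumption~\ref{ass:growth}.

\begin{proposition}\label{prop:two}
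Almost surely, either $\sum_nF_n<+\infty$, or at least three of the sequences $(w_i^n)_{n\in\N}$, $i\in[d]$, are unbounded.
\end{proposition}

\begin{proof}
For $n\ge1$, put $Q_n=F_{n-1}+\norm{g^{n-1}}^2$. By~\eqref{eq:homog}, there is $c>0$ such that
\[
\EE_n\norm{\delta^n}^2\le CQ_n,\qquad c\,\EE_nQ_{n+1}\le\eta F_n .
\]
For fixed $n$, we abbreviate $w_i=w_i^{n-1}$, $\delta=\delta^n$, $b=b^n$, $e=e^n$. Set
\[
\gamma_i=\min\Big\{1,\frac{\norm{\delta_i}}{w_i}\Big\},\qquad\psi_n=\sum_i\frac{\EE_n\gamma_i^2}{w_i},\qquad
a_n=\frac1{\Pi_n},\qquad\omega_n=1-\frac{a_n}{a_{n-1}} .
\]
Then $\norm{\delta_i}\le\gamma_i(w_i+\norm{\delta_i})$ and $0\le\omega_n\le\sum_j(1-w_j/w_j^n)\le\sum_j\gamma_j$.

\textbf{Step 1} (summability of $\psi_n$). Fix $i$ and let $t_n=\varepsilon^2+(v_i^n)^2$, so that $t_{n-1}\le w_i^2$. The inequality $\min\{1,s\}\le4(1-(1+s)^{-1/2})$, with $s=\norm{\delta_i}^2/t_{n-1}$, gives $\gamma_i^2/w_i\le4(t_{n-1}^{-1/2}-t_n^{-1/2})$. Hence $\EE\sum_n\psi_n\le4d/\varepsilon$.

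\textbf{Step 2} (the quadratic errors). For every $M>0$, with $C$ independent of $M$,
\begin{equation}\label{eq:quad}
\norm b^2_{W_{n-1}^{-1}}+\EE_n\norm e^2_{W_n^{-1}}\le C\big(Q_n/M+\psi_n(M^2+Q_n)\big).
\end{equation}
Indeed, block $i$ contributes at most $3\norm{b_i}^2/w_i+2\EE_n[\norm{\delta_i}^2/w_i^n]$. If $w_i\ge M$, this is at most $CQ_n/M$. If $w_i<M$, the Cauchy--Schwarz inequality gives
\begin{align*}
\norm{b_i}^2/w_i&\le\psi_n\,\EE_n\big[(M+\norm{\delta_i})^2\big]\le C\psi_n(M^2+Q_n),\\
\EE_n[\norm{\delta_i}^2/w_i^n]&\le\EE_n[\gamma_i\norm{\delta_i}]\le C\sqrt{M\psi_nQ_n}\le C(Q_n/M+M^2\psi_n).
\end{align*}

\textbf{Step 3} (correlation of the metric with the noise). We show that
\begin{equation}\label{eq:bias}
\EE_n\big[\omega_n\norm e_{W_{n-1}^{-1}}\big]\le C\sqrt{\psi_nQ_n}.
\end{equation}
It suffices to prove $\EE_n[\gamma_j\norm{e_i}]\le C\sqrt{w_i\psi_nQ_n}$ for all $i,j$. If $w_j\le w_i$, this follows from the Cauchy--Schwarz inequality. If $w_j>w_i$, then $\gamma_jw_i\le\norm{\delta_j}$, and therefore
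\[
\gamma_j\norm{\delta_i}\le\gamma_i(\norm{\delta_j}+\norm{\delta_i}),\qquad
\norm{b_i}\,\EE_n\gamma_j\le\EE_n\norm{\delta_j}\,\EE_n\gamma_i+\EE_n[\gamma_i\norm{\delta_i}].
\]
Since $\norm{e_i}\le\norm{\delta_i}+\norm{b_i}$ and $\EE_n\gamma_i^2\le w_i\psi_n$, the Cauchy--Schwarz inequality applies again.

\textbf{Step 4} (an almost supermartingale). Define $U_n=a_{n-1}\norm{x^n-x^\star}^2_{W_{n-1}}$ and
\[
Z_{n+1}=a_n\big(\norm{x^n-x^\star-\eta W_n^{-1}e^n}^2_{W_n}+cQ_{n+1}\big).
\]
Inequality~\eqref{eq:basic}, at step $n-1$ and with $z=x^\star$, gives
\begin{equation}\label{eq:UZ}
U_n\le Z_n+a_{n-1}\big(\eta^2\norm b^2_{W_{n-1}^{-1}}-2\eta F_n-cQ_n\big).
\end{equation}
Since $a_{n-1}Q_n\le Z_n/c$, it follows that $U_n\le CZ_n$. Now expand the square in $Z_{n+1}$. Use $a_nW_n\preceq a_{n-1}W_{n-1}$, $a_n=a_{n-1}(1-\omega_n)$, $\EE_ne=0$, and~\eqref{eq:bias}. This gives
\[
\EE_nZ_{n+1}\le U_n+C\sqrt{a_{n-1}Q_n\psi_nU_n}+a_{n-1}\big(\eta^2\EE_n\norm e^2_{W_n^{-1}}+\eta F_n\big).
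\]
The square root is at most $a_{n-1}Q_n/M+M\psi_nU_n$. Insert~\eqref{eq:UZ} and~\eqref{eq:quad}, recall that $a_{n-1}\le\varepsilon^{-d}$, and fix $M$ large. We arrive at
\[
\EE_nZ_{n+1}\le(1+C\psi_n)Z_n+C\psi_n-a_{n-1}\big(\eta F_n+\tfrac c2Q_n\big).
\]
By Fact~\ref{fact:rs}, almost surely $\sum_na_{n-1}(F_n+Q_n)<+\infty$, and then also $\sum_na_{n-1}\norm{\delta^n}^2<+\infty$.

\textbf{Step 5} (conclusion). Consider a realization for which these series converge and at most two weights are unbounded. Put $R_n=1+\sum_{k\le n}\norm{\delta^k}^2$. Then $\sup_n\Pi_n/R_n<+\infty$, so
\[
\sum_n\Big(\frac{R_n}{R_{n-1}}-1\Big)=\sum_n\frac{\norm{\delta^n}^2}{R_{n-1}}<+\infty .
\]
Hence $(R_n)$ is bounded. Thus $\inf_na_n>0$, and $\sum_nF_n<+\infty$.
\end{proof}

\begin{proposition}\label{prop:weak}
Suppose that $\sum_nF_n<+\infty$ almost surely. Then, almost surely, $\sum_n\norm{\delta^n}^2<+\infty$ and $(x^n)$ converges weakly to a point of $S$.
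\end{proposition}

\begin{proof}
All statements in this proof hold almost surely. By~\eqref{eq:homog} and Fact~\ref{fact:rs}, both $\EE_n\norm{g^n}^2$ and $\norm{g^n}^2$ are summable. Hence so are $\norm{\delta^n}^2$, $\bar r_n$ and $\chi_n$, and $W_n$ converges in norm to a block metric $W_\infty$.

Fix $z\in S$ and put $V_n=\norm{x^n-z}^2_{W_{n-1}}$. By~\eqref{eq:basic} and~\eqref{eq:pyth},
\begin{equation}\label{eq:fejer}
V_{n+1}-V_n\le\chi_nV_n+\eta^2\bar r_{n+1}+2\eta\pair{e^n}{z-x^n}.
\end{equation}
By Lemma~\ref{lem:conc}, inequality~\eqref{eq:conc} holds with $m=0$, $\Theta=1$ and some finite random $u$. Summing~\eqref{eq:fejer} and applying the Gr\"onwall lemma, we find that $(V_n)$ is bounded. The martingale $\sum_n\pair{e^n}{z-x^n}$ then converges, because its conditional variances are at most $V_n\bar r_n$. So the right-hand side of~\eqref{eq:fejer} is the general term of a convergent series. As $V_n\ge0$, the sequence $(V_n)$ converges, and so does $\norm{x^n-z}_{W_\infty}$.

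This holds simultaneously for all $z$ in a countable dense subset of $S$, and hence for all $z\in S$. Since $F_n\to0$ and $F$ is weakly lower semicontinuous, every weak sequential cluster point of $(x^n)$ lies in $S$. Opial's lemma in $(X,\pair\cdot\cdot_{W_\infty})$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
In case (i), Proposition~\ref{prop:two} gives $\sum_nF_n<+\infty$ almost surely. In case (ii), Theorem~\ref{thm:rate} gives $\EE\sum_nF_n<+\infty$. In both cases Proposition~\ref{prop:weak} applies, and $F(\bar x^n)\le n^{-1}\sum_kF_k$.
\end{proof}

\section{Conclusions}

The universal rate of AdaGrad-Diff does not require an assumption on its trajectory: growth of the objective and moments of the noise suffice. For Lipschitz-smooth problems under interpolation, the iterates converge weakly under these conditions, and unconditionally with one or two blocks. The counterexamples show that three blocks require an additional condition, and that Lipschitz-smoothness cannot be relaxed to H\"older-smoothness.

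\textbf{Future work.} We do not know whether second moments suffice in Theorem~\ref{thm:rate}, or how its constant should depend on $d$. The example of Theorem~\ref{thm:three} is infinite-dimensional, and the critical number of blocks in finite dimension remains to be determined.

\appendix
\section{Missing proof of Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $x\in\dom\varphi$ and $t=\max\{1,F(x)-F_\star\}$. By convexity, $y+(x-y)/t$ lies in $\{F\le F_\star+1\}$ for every $y\in S$.

In case (i), it follows that $\norm{x-y}\le t\,\mathrm{diam}\{F\le F_\star+1\}$ for every $y\in S$, which gives the claim. The finite-dimensional equivalence holds because all nonempty sublevel sets of $F$ have the same recession cone.

In case (ii), let $y$ be the Euclidean projection of $x$ onto $S$. It is also the projection of $y+(x-y)/t$, so $\norm{x-y}\le Ct$. It remains to show that $z=P_S^Wx$ satisfies $\norm{z-y}\le C\norm{x-y}$, with $C$ independent of $x$ and $W$. For subspaces this is the bound of \citet{stewart} and \citet{todd}. We use the conformal decomposition argument known from proximity theory \citep{granot}.

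Choose an orthonormal basis adapted to the blocks, so that $W$ is diagonal, and write $S=\{u\mid Au\le c\}$. Consider the cone of vectors $u$ such that each entry of $(u,Au)$ is zero or has the sign of the corresponding entry of $(z-y,A(z-y))$. Only finitely many such polyhedral cones can occur; fix finitely many generators for each. By Carath\'eodory's theorem, $z-y$ is a sum of at most $\dim X$ positive multiples $u^l$ of generators of its cone. There is $\gamma>0$, depending only on $A$, such that every nonzero coordinate of $u^l$ has modulus at least $\gamma\norm{u^l}$.

Each entry of $A(z-u^l/2)$ lies between the corresponding entries of $Ay$ and $Az$, so $z-u^l/2\in S$. Suppose that $\gamma\norm{u^l}>2\norm{x-y}$. Then, for every coordinate $j$ with $u_j^l\ne0$,
\[
\sign(u_j^l)\,(z_j-x_j)\ge\abs{u_j^l}-\norm{x-y}>\abs{u_j^l}/2 .
\]
Thus $z-u^l/2$ is strictly closer to $x$ than $z$ in the norm $\norm\cdot_W$, which is impossible. Hence $\norm{z-y}\le2\gamma^{-1}(\dim X)\norm{x-y}$.
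\end{proof}

\end{document}
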